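\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Multi-player stopping games with partial monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study continuous-time stopping games with bounded, uniformly continuous payoffs, in which play continues after the first stop. We ask how much the players must observe for approximate equilibria to exist. The players form a finite undirected network. Each is affected only by herself and her neighbors, and sees only a signal determined by the set of neighbors who have stopped. We show that pure $\eps$-Nash equilibria exist for all payoffs and all $\eps>0$ if and only if the level sets of every signal are single-error-correcting codes. On the infinite horizon, the same holds for randomized strategies if and only if every signal reveals each single stop and who made it, which is a strictly weaker condition. In particular, three players who see only the number of stops may have no randomized $\eps$-Nash equilibrium for small $\eps$.
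\end{abstract}

\maketitle

\section{Introduction}

Stopping games go back to Dynkin \cite{Dynkin}. In a Dynkin game the first stop ends the play. In continuous time, two-player games of this kind have pure equilibria under ordering conditions on the payoffs \cite{HZ}, and randomized $\eps$-equilibria without such conditions \cite{LS}. With three players even the latter may fail to exist \cite{LSV}. For recent progress in discrete time, see \cite{SST}. In these games there is nothing to observe about the opponents, since nobody has stopped while the game is running.

The games of \cite{BZ,Z2,ZN} are different. Their payoffs depend on the stopping times of all players, and a player may change her plan when somebody else stops. Zhou \cite{ZN} proved that such a game has a pure $\eps$-Nash equilibrium for any finite number of players, provided that the payoffs are uniformly continuous and the probability space is countable.

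A strategy in \cite{ZN} is indexed by the names of the players who have stopped, so everybody sees every stop and knows who made it. With two players the names carry no information. With more players they do, and they are often hidden. Depositors see the total withdrawals from a bank, traders see the net order flow, and firms watch only their direct competitors. Does the existence theorem survive?

We answer this question for the following model. The players are the vertices of an undirected graph, and $\Gamma_i$ is the set of neighbors of player $i$. Her payoff depends on her own stopping time and on those of her neighbors. At time $t$ she observes the common filtration and the signal
$$f_i(A_t\cap\Gamma_i),$$
where $A_t$ is the set of players who have stopped by time $t$. The game of \cite{ZN} corresponds to the complete graph with $f_i(A)=A$.

We determine exactly which signals guarantee $\eps$-Nash equilibria for all bounded, uniformly continuous payoffs on the infinite horizon and all $\eps>0$. For pure strategies, each $f_i$ must separate any two sets that differ in one or two players. For randomized strategies, each $f_i$ must reveal any one additional stop and who made it. The existence results hold on any filtered probability space satisfying the usual conditions, and the counterexamples are deterministic and Lipschitz. Thus the theorem of \cite{ZN} remains true if a player with $d$ neighbors sees only a suitable signal of $\lceil\log_2(d+1)\rceil$ bits. It fails, even for randomized strategies, if three players see only the number of stops.

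Our equilibria use threats. Each player follows a nearly optimal rule for her zero-sum game against the others, and a deviator is held to her value. This device is due to Mertens and Neyman (see \cite{Mertens}, and also \cite{TR}), and it is used in \cite{Z2,ZN}. The need to identify a deviator is familiar from repeated games and games on graphs, see e.g.\ \cite{FLM,Tomala,RT,Bouyer,BR,AGHSS}. In a finite repeated game, however, some equilibrium exists whatever the monitoring is, while here existence itself is at stake. Moreover, each player acts only once, so she cannot pass on information without using up her stop. Our counterexamples for randomized strategies exploit the absence of a last moment, as does Wald's game of naming the larger number \cite{Wald}.

Section 2 contains the model and the main theorem. In Section 3 we construct a path and a family of threats in discrete time. We prove the existence statements in Section 4 and the non-existence statements in Section 5.

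\section{Setup and the main result}

Let $(\Omega,\cF,(\cF_t)_{t\in[0,\infty]},\PP)$ satisfy the usual conditions, with $\cF=\cF_\infty=\bigvee_{t<\infty}\cF_t$. A \emph{monitoring structure} $(\Gamma,f)$ consists of an undirected graph $\Gamma$ without loops on $\{1,\dotso,N\}$ and, for each $i$, a function $f_i$ on the subsets of the neighborhood $\Gamma_i$. The payoffs $U^i:[0,\infty]^N\times\Omega\to\R$ are subject to the following condition, in which $|\infty-\infty|:=0$.

\begin{assumption}\label{a1}
Each $U^i$ is bounded and measurable, and depends on $t\in[0,\infty]^N$ only through $t_i$ and $(t_j)_{j\in\Gamma_i}$. Moreover,
$$|U^i(t)-U^i(t')|\leq\eta(|t_1-t_1'|+\dotso+|t_N-t_N'|)$$
for a bounded nondecreasing function $\eta:[0,\infty]\to\R_+$ with $\eta(0+)=0$.
\end{assumption}

As in \cite{ZN}, stopping late need not be close to never stopping. A game is \emph{deterministic} if $\Omega$ is a single point, and \emph{Lipschitz} if we can take $\eta(s)\leq Ks$ for some constant $K$. It has a \emph{finite horizon} if the payoffs depend on $t$ only through $(t_j\wedge L)_j$ for some $L<\infty$.

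Let $A_t$ be the set of players who have stopped by time $t$, with $A_{0-}:=\emptyset$. The \emph{record} of player $i$ is the list
$$r=((s_1,a_1),\dotso,(s_m,a_m)),\quad 0\leq s_1<\dotso<s_m<\infty,\quad m\geq0,$$
of the times at which her signal $f_i(A_t\cap\Gamma_i)$ has changed so far, together with the new values. Let $\mathcal R_i$ be the space of such lists.

\begin{definition}\label{d1}
A pure strategy of player $i$ is a map $\rho:\mathcal R_i\times\Omega\to[0,\infty]$ such that $\rho(r,\cdot)>s_m$ when $m\geq1$, and
$$\{\rho\leq t\}\in\mathcal B(\mathcal R_i)\otimes\cF_t,\quad t\geq0.$$
A randomized strategy has a further argument $z_i\in[0,1]$ and satisfies the same conditions with $\mathcal B(\mathcal R_i\times[0,1])$ in place of $\mathcal B(\mathcal R_i)$. The variables $z_1,\dotso,z_N$ are uniform, and independent of each other and of $\cF$.
\end{definition}

We call $\rho(r)$ the \emph{plan} of the player. A profile $(\rho^1,\dotso,\rho^N)$ is played as follows. All records start empty. The active players with the earliest plan stop at that time, the records are updated, and the procedure is repeated. After at most $N$ rounds we obtain the actual times $t_1,\dotso,t_N\in[0,\infty]$. By induction on the rounds, they are stopping times for each fixed $(z_1,\dotso,z_N)$. Player $i$ maximizes
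\begin{equation}\label{e1}
u^i(\rho^1,\dotso,\rho^N):=\E\left[U^i(t_1,\dotso,t_N)\right].
\end{equation}
A profile is an \emph{$\eps$-Nash equilibrium} if no player can gain more than $\eps$ by changing her own strategy. By Fubini's theorem it is enough to test pure deviations.

\begin{definition}
A monitoring structure is
\begin{itemize}
\item \emph{identifying} if for every $i$ and $A\subset\Gamma_i$, the values $f_i(A)$ and $f_i(A\cup\{j\})$, $j\in\Gamma_i\setminus A$, are pairwise distinct;
\item \emph{correcting} if $f_i(A)\neq f_i(B)$ for every $i$ and all $A,B\subset\Gamma_i$ with $1\leq|A\triangle B|\leq2$.
\end{itemize}
\end{definition}

The second condition says that each level set of $f_i$ is a binary code of minimum distance at least three. It amounts to the first condition together with the requirement that two simultaneous stops never cancel. We can now state our result.

\begin{theorem}\label{t1}
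Let $(\Gamma,f)$ be a monitoring structure. All games below satisfy Assumption~\ref{a1}.
\begin{itemize}
\item[(i)] If $(\Gamma,f)$ is correcting, then every game \eqref{e1} has a pure $\eps$-Nash equilibrium for every $\eps>0$. Otherwise, some deterministic Lipschitz game with a finite horizon has no pure $\frac14$-Nash equilibrium.
\item[(ii)] If $(\Gamma,f)$ is identifying, then every game \eqref{e1} has a randomized $\eps$-Nash equilibrium for every $\eps>0$. Otherwise, there are $\eps>0$ and a deterministic Lipschitz game on the infinite horizon that has no randomized $\eps$-Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{example}
Let $\Gamma$ be complete, $N\geq3$, and $f_i(A)=\sum_{j\in A}v_j$. One may think of $v_j\in\R$ as the signed size of the order of trader $j$. Randomized $\eps$-Nash equilibria always exist if and only if the numbers $v_j$ are nonzero and distinct. Pure ones always exist if and only if the numbers $|v_j|$ are nonzero and distinct. So $v=(1,2,3)$ guarantees pure $\eps$-Nash equilibria, $v=(1,-1,2)$ guarantees only randomized ones, and $v=(1,1,1)$ guarantees neither.
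\end{example}

\begin{example}
Let a player have $d$ neighbors, labeled $1,\dotso,d$. Either condition forces her signal to take at least $d+1$ values. The sum of the labels modulo $d+1$ is identifying. The bitwise sum of the labels modulo $2$, which is the syndrome of Hamming's code \cite{Hamming}, is correcting and uses $\lceil\log_2(d+1)\rceil$ bits. This number of bits is therefore optimal for both kinds of strategies.
\end{example}

\begin{remark}
The counterexamples in (ii) need the infinite horizon. Take a deterministic game with horizon $L$ and any monitoring structure. Let the players stop, and read their signals, only on a grid of mesh $h$ in $[0,L]$. This finite game has a mixed Nash equilibrium. Against it, a deviator learns nothing between grid points, and the others treat her stop as if it occurred at the next grid point. Hence it is an $\eta(h)$-Nash equilibrium of the original game.
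\end{remark}

\section{Some auxiliary results}

In this section the players move in turn in discrete time, and signals play no role. Fix $h,\delta>0$. Let $\cG_n:=\cF_{nh}$ and $\E_n[\cdot]:=\E[\cdot|\cG_n]$. Player $i$ owns the \emph{dates}
$$D_i:=\{n\geq0:\ n\equiv i\bmod N\},$$
and $o(n)$ is the owner of date $n$. Let $\cT_i$ be the set of $(\cG_n)$-stopping times with values in $D_i\cup\{\infty\}$, and let $\cT_{-i}:=\prod_{j\neq i}\cT_j$. We write $U^i[x]:=U^i(hx)$, and $U^i[\nu,y]$ when $x_i=\nu$ and $x_{-i}=y$.

Fix $i$. For $y,y'\in\cT_{-i}$ write $y\sim_ny'$ if $y\wedge n=y'\wedge n$ coordinatewise, that is, if the two profiles agree before date $n$. Define
$$X_n(y):=\essinf_{y'\sim_ny}\E_n\left[U^i[n,y']\right],\quad n\in D_i,$$
with $X_n(y):=-\infty$ for other finite $n$, and $X_\infty(y):=U^i[\infty,y]$. Let
$$Y_n(y):=\esssup_{\nu\in\cT_i,\ \nu\geq n}\E_n[X_\nu(y)],\qquad V_n(y):=\essinf_{y'\sim_ny}Y_n(y').$$
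The process $Y(y)$ is a bounded Snell envelope, so $Y_n(y)=X_n(y)\vee\E_n[Y_{n+1}(y)]$.

We will paste profiles as follows. If $B\in\cG_n$ and $y\wedge n=y'\wedge n$ on $B$, then the profile equal to $y$ on $B$ and to $y'$ on $B^c$ belongs to $\cT_{-i}$ and is $\sim_ny'$. It follows that $X_n(y)=X_n(y')$ on $B$. Consequently, if $y=y'$ on $B\in\cG_n$, then $Y_n(y)=Y_n(y')$ on $B$. The families in the two essential infima are therefore closed under pasting along countable $\cG_n$-measurable partitions. So both infima are attained a.s.\ up to any given positive error.

\begin{lemma}\label{l1}
For $y\in\cT_{-i}$ let $\sigma=\sigma_i(y):=\inf\{n\in D_i:\ X_n(y)\geq V_n(y)-\delta\}$. Then
$$V_n(y)\leq\E_n\left[U^i[\sigma,y]\right]+\delta\quad\text{on }\{n\leq\sigma\}.$$
\end{lemma}

\begin{proof}
For every $y'\sim_{n+1}y$ we have $V_n(y)\leq Y_n(y')=X_n(y)\vee\E_n[Y_{n+1}(y')]$. Taking $y'$ nearly optimal and dropping the argument $y$, we get
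$$V_n\leq X_n\vee\E_n[V_{n+1}].$$
Since $X_n<V_n$ on $\{n<\sigma\}$, the process $(V_{n\wedge\sigma})$ is a bounded submartingale. On $\{\sigma<\infty\}$ its limit satisfies
$$V_\sigma\leq X_\sigma+\delta\leq\E_\sigma\left[U^i[\sigma,y]\right]+\delta.$$
It remains to show that its limit is at most $X_\infty$ on $\{\sigma=\infty\}$.

For $k\leq n$ we have $Y_n\leq\E_n[X_\infty\vee\sup_{k\leq m<\infty}X_m]$. Let $n\to\infty$, using martingale convergence, and then $k\to\infty$. This gives
$$\limsup_nY_n\leq X_\infty\vee\limsup_nX_n.$$
On $\{\sigma=\infty\}$ we have $X_n\leq V_n-\delta\leq Y_n-\delta$ for all $n$. Hence $\lim_nV_n\leq\limsup_nY_n\leq X_\infty$ on this event.
\end{proof}

In the next result $x$ is the intended play, and $y^{i,n}$ is the behavior of the other players if player $i$ stops at date $n$.

\begin{proposition}\label{p1}
There exist $\kappa_0\in(0,h)$, a profile $x\in\prod_j\cT_j$, and profiles $y^{i,n}\in\cT_{-i}$ for $n\in D_i\cup\{\infty\}$, with the following properties for every $i$.
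\begin{itemize}
\item[(a)] $y^{i,n}\wedge n=y^{i,\infty}\wedge n$ and $y^{i,\infty}\wedge x_i=x_{-i}\wedge x_i$. Moreover, $y^{i,n}=x_{-i}$ on $\{x_i=n\}$.
\item[(b)] For every $\nu\in\cT_i$,
$$\E\left[\left(U^i[\nu,y^{i,\nu}]-U^i[x]\right)1_{\{\nu<x_i\}}\right]\leq\delta.$$
\item[(c)] For every $\nu\in\cT_i$ and every $B\in\cF_{x_ih+\kappa_0}$ with $B\subset\{\nu>x_i\}$,
$$\E\left[\left(U^i[\nu,y^{i,\nu}]-U^i[x]\right)1_B\right]\leq4\delta.$$
\end{itemize}
\end{proposition}

\begin{proof}
The variables $X_n(y)$ and $V_n(y)$ depend only on $y\wedge n$. So we can define $x$ recursively: at date $n$, if its owner $i$ is still active, she stops exactly when her own processes satisfy $X_n(x_{-i})\geq V_n(x_{-i})-\delta$. Then $x_i=\sigma_i(x_{-i})$ for every $i$.

Fix $i$. For $n\in D_i$ choose $\tilde y^n\sim_nx_{-i}$ with $Y_n(\tilde y^n)\leq V_n(x_{-i})+\delta$. Let $y=y^{i,\infty}$ equal $\tilde y^n$ on $\{x_i=n\}$ and $x_{-i}$ on $\{x_i=\infty\}$. Then $y\in\cT_{-i}$, and on $\{x_i=n\}$,
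\begin{equation}\label{e2}
Y_n(y)\leq V_n(x_{-i})+\delta\leq X_n(x_{-i})+2\delta\leq\E_n\left[U^i[x]\right]+2\delta.
\end{equation}
Next, for $n\in D_i$ choose $y^{i,n}\sim_ny$ equal to $x_{-i}$ on $\{x_i=n\}$ and such that
\begin{equation}\label{e3}
\E_n\left[U^i[n,y^{i,n}]\right]\leq X_n(y)+\delta\quad\text{on }\{x_i\neq n\}.
\end{equation}
Property (a) holds by construction.

On $\{\nu=n<x_i\}\in\cG_n$ we have $X_n(y)=X_n(x_{-i})<V_n(x_{-i})-\delta$. So \eqref{e3} and Lemma~\ref{l1} give
$$\E_n\left[U^i[n,y^{i,n}]\right]\leq V_n(x_{-i})\leq\E_n\left[U^i[x]\right]+\delta$$
on this event. Summing over $n$ proves (b).

For (c), let $\Delta:=(Y_{x_i+1}(y)+\delta-U^i[x])1_{\{x_i<\infty\}}$. Since $Y(y)$ is a supermartingale, \eqref{e2} gives $\E[\Delta|\cF_{x_ih}]\leq3\delta$. By the right continuity of the filtration and backward martingale convergence, we can choose $\kappa_0\in(0,h)$, the same for all $i$, such that
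$$\E\left[\left(\E[\Delta|\cF_{x_ih+\kappa_0}]\right)^+\right]\leq4\delta.$$
Let $\nu$ and $B$ be as in (c). Then $B\in\cG_{x_i+1}$, and $\nu\geq x_i+1$ on $B$. By \eqref{e3},
$$\E\left[U^i[\nu,y^{i,\nu}]1_B\right]\leq\E\left[(X_\nu(y)+\delta)1_B\right]\leq\E\left[(Y_{x_i+1}(y)+\delta)1_B\right].$$
Thus the expectation in (c) is at most $\E[\Delta1_B]\leq4\delta$.
\end{proof}

\section{Proof of Theorem \ref{t1}: existence}

We treat (i) and (ii) together, using the objects of Proposition~\ref{p1}. Put $\kappa:=0$ in the correcting case and $\kappa:=\kappa_0$ in the identifying case. Player $k$ will stop only at the times $mh+\kappa z_k$ with $m\in D_k$, and we then say that she \emph{uses date $m$}. For $\kappa=0$ her strategy is pure. Let
$$T_n:=nh+\kappa,\qquad A^x_n:=\{j:\ x_j\leq n\}.$$

From her record up to $T_n$, player $k$ forms an estimate $\hat A_n$ of $A_{T_n}\cap\Gamma_k$. Consider the first $n$ with $\hat A_n\neq A^x_n\cap\Gamma_k$. If the two sets differ in exactly one player, that player becomes her \emph{suspect} for the rest of the game. The estimates are formed as follows.

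\emph{Correcting case.} Before she has a suspect, $\hat A_n$ is the subset of $\Gamma_k$ that produces her signal at $T_n$ and differs from $A_n^x\cap\Gamma_k$ in at most one player. Once she has a suspect $i$, it is the set that produces her signal and has the form $\hat A_{n-1}\cup B$ with $B\subset\{i,o(n)\}\cap\Gamma_k$. In both phases any two candidates differ in at most two players, so at most one fits.

\emph{Identifying case.} She starts from the empty set. At each change of her signal she adds the one neighbor whose stop explains the new value. Again at most one fits.

If no candidate fits, or if the first discrepancy involves several players, she never stops afterwards.

For a date $\ell$ and a given player $i$, let $\ell^+$ be the first element of $D_i$ greater than $\ell$, with $\infty^+:=\infty$. At a date $m\in D_k$, an active player $k$ acts on $\hat A_0,\dotso,\hat A_{m-1}$:
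\begin{itemize}
\item If she has no suspect, she uses date $m$ exactly when $x_k=m$.
\item If her suspect is $i$, she uses date $m$ exactly when $y_k^{i,\hat\ell^+}=m$. Here $\hat\ell:=\inf\{n<m:\ i\in\hat A_n\}$, with $\inf\emptyset=\infty$.
\end{itemize}
This decision depends only on $\cF_{mh}$ and on her record up to $T_{m-1}<mh$. It defines a strategy as in Definition~\ref{d1}: her plan is the next time at which she would stop if her record did not change. The following proposition gives the existence statements of Theorem~\ref{t1}, since $h$ and $\delta$ are arbitrary.

\begin{proposition}\label{p2}
These strategies form a $(5\delta+2\eta(2Nh))$-Nash equilibrium.
\end{proposition}

\begin{proof}
Let player $i$ use any pure strategy while the others follow the rules above. Let $\tau$ be the time at which she stops, and put
$$\ell:=\inf\{n:\ \tau\leq T_n\},\qquad\nu:=\ell^+,\qquad
\hat\nu:=\begin{cases}x_i,&\text{if }\ell=x_i,\\ \nu,&\text{otherwise.}\end{cases}$$
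For fixed $z_{-i}$ we have $\nu\in\cT_i$, because $\{\ell<n\}=\{\tau\leq T_{n-1}\}\in\cG_n$.

\textbf{Part 1}. In the identifying case, all estimates are a.s.\ correct.

It is enough to exclude simultaneous stops at finite times. Two players other than $i$ stop in disjoint intervals. Take $j\neq i$, and fix $\omega$ and all $z_k$ with $k\neq j$. Consider the play in which $j$ never stops. In that play, let $\tau'$ be the stopping time of $i$, and let $m'$ be the first date at which the rule of $j$ calls for a stop. Neither depends on $z_j$. In the true play $j$ stops at $m'h+\kappa z_j$, and the other players act alike in both plays up to and including that time. So a tie between $i$ and $j$ forces $\tau'=m'h+\kappa z_j<\infty$, which holds for at most one value of $z_j$.

\textbf{Part 2}. Almost surely, every $k\in\Gamma_i$ uses date $y_k^{i,\hat\nu}$, where using date $\infty$ means never stopping.

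Let $q:=\infty$ if $\ell=x_i$, and $q:=\ell\wedge x_i$ otherwise. By induction on $n<q$, we have $A_{T_n}=A_n^x$, all estimates are correct, and nobody has a suspect. Hence the players other than $i$ follow $x$ at all dates up to and including $q$. If $q=\infty$, the claim follows from Proposition~\ref{p1}(a).

Let $q<\infty$. Then $A_{T_q}\triangle A_q^x=\{i\}$, so every $k\in\Gamma_i$ has a correct estimate at $T_q$ and suspects $i$. Players outside $\Gamma_i$ may later suspect the wrong person, but they still use only their own dates. So only $i$ and $o(n)$ can stop in $(T_{n-1},T_n]$, and the estimates of $k$ remain correct for all $n$.

Now take $m\in D_k$. If $m\leq q$, then $k$ follows $x_k$, and $m<x_i\wedge\nu$. If $q<m\leq\ell$, then she follows $y_k^{i,\infty}$, and $m<\nu$. If $m>\ell$, then she follows $y_k^{i,\nu}$. By Proposition~\ref{p1}(a), in each case she uses date $m$ exactly when $y_k^{i,\nu}=m$.

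\textbf{Part 3}. We bound the gain of player $i$.

We have $|\tau-\hat\nu h|\leq(N+1)h$, and a player who uses date $m$ stops within $h$ of $mh$. Players outside $\Gamma_i\cup\{i\}$ do not enter $U^i$. So by Part 2 the payoff of $i$ is a.s.\ within $\eta(2Nh)$ of $U^i[\hat\nu,y^{i,\hat\nu}]$. If nobody deviates, the induction in Part 2 shows that each $j$ uses date $x_j$, and the payoff of $i$ is within $\eta(2Nh)$ of $U^i[x]$.

Fix $z_{-i}$. The difference $U^i[\hat\nu,y^{i,\hat\nu}]-U^i[x]$ vanishes outside the disjoint events $\{\nu<x_i\}$ and
$$B:=\{\ell>x_i\}=\{\tau>x_ih+\kappa\}\in\cF_{x_ih+\kappa}.$$
On both events $\hat\nu=\nu$, and $B\subset\{\nu>x_i\}$. By Proposition~\ref{p1}(b) and (c), the expected difference is at most $5\delta$. Integrating over $z_{-i}$ completes the proof.
\end{proof}

\begin{remark}
For $\kappa=0$ we have $B\in\cF_{x_ih}$, and all the estimates above hold conditionally on $\cF_0$. They can be applied to the filtration $(\cF_{\theta+t})_{t\geq0}$ for a stopping time $\theta$. This gives the conditional form of existence stated in \cite{ZN}, without the countability of $\Omega$.
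\end{remark}

\section{Proof of Theorem \ref{t1}: non-existence}

From now on $\Omega$ is a single point. Suppose that $(\Gamma,f)$ is not correcting. Then some player confuses two sets. We call her player $3$, and we call the neighbors in which these sets differ $1$ and, if there is a second one, $2$. For some $S\subset\Gamma_3$ not containing these neighbors, one of the following holds:
\begin{align}
f_3(S\cup\{1\})&=f_3(S),\tag{F1}\\
f_3(S\cup\{1\})&=f_3(S\cup\{2\}),\tag{F2}\\
f_3(S\cup\{1,2\})&=f_3(S).\tag{F3}
\end{align}
If the structure is not identifying, we can arrange (F1) or (F2). Let $R$ be the set of players who are neither in $S$ nor named in the relevant identity. For $i=1,2$ (only $i=1$ in (F1)), let
$$W_i:=\Gamma_i\setminus(S\cup\{3\}),$$
except that $W_2:=\Gamma_2\cap R$ in (F3). The players in $W_i$ might report a deviation of $i$ by stopping. Our payoffs reward $i$ when they do so. Let $\lambda_a(t):=1\wedge(a+1-t)^+$, which is $1$ on $[0,a]$ and $0$ on $[a+1,\infty]$. A maximum over the empty set is $0$.

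We will often compare two plays with the same $z_1,\dotso,z_N$. A player who keeps her strategy can act differently at time $t$ only if her record differed before $t$. In particular, a deviation does not affect the other players up to and including the first time at which the deviator acts differently.

\begin{proposition}\label{p3}
If $(\Gamma,f)$ is not correcting, then some deterministic Lipschitz game with a finite horizon has no pure $\frac14$-Nash equilibrium.
\end{proposition}

\begin{proof}
Let $\alpha_1$ equal $1$ on $[3.5,4.5]$ and $0$ outside $(3,5)$, with linear interpolation, and let $\alpha_2(t):=\alpha_1(t-2)$. Then $\alpha_1+\alpha_2\leq1$. We write $\alpha_i$ for $\alpha_i(t_3)$, and say that player $3$ \emph{accuses} $i$ when $\alpha_i=1$. Put
$$d_i:=\lambda_{2.5}(t_i),\qquad w_i:=\max_{m\in W_i}\lambda_7(t_m),\qquad U^m:=g^m-20\operatorname{dist}(t_m\wedge9,C_m).$$
Here $C_1=C_2=\{2,9\}$ and $C_3=\{4,6,9\}$. We take $C_m=\{0\}$ for $m\in S$, $C_m=\{9\}$ for $m\in R$, and $g^m=0$ for $m\in S\cup R$. The remaining $g^m$ are given below, and each has oscillation at most $4$.

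Suppose that a pure $\frac14$-Nash equilibrium exists. Player $m$ can stop at a point of $C_m$ whatever she sees, so on the equilibrium path $\operatorname{dist}(t_m\wedge9,C_m)<\frac14$. In particular $d_i,\alpha_i\in\{0,1\}$. A deviation of player $3$ to a point of $C_3$ does not change $d_1$ or $d_2$.

\textbf{Case 1}: (F1). Let $g^3:=-|\alpha_1-d_1|$ and $g^1:=|\alpha_1-d_1|\vee w_1$.

The incentives of player $3$ force $\alpha_1=d_1$, so $g^1=0$ on the path. Let player $1$ reverse $d_1$ by stopping at $2$ or at $9$. If a player in $W_1$ stops by time $7$, then $g^1=1$. Otherwise no other player changes her behavior up to time $7$. Indeed, the first to do so would be a neighbor of $1$ outside $S\cup W_1$, hence player $3$, whose record is unchanged by (F1). So $\alpha_1$ is unchanged, and again $g^1=1$. This is a contradiction.

\textbf{Case 2}: (F2) or (F3). Let $\varphi_2:=d_2$. Let $\varphi_1:=d_1$ in (F2) and $\varphi_1:=1-d_1$ in (F3). Define
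$$g^3:=(2\varphi_1-1)\alpha_1+2(2\varphi_2-1)\alpha_2,$$
and for $i=1,2$,
$$g^i:=\varphi_i\big(2-3\alpha_i(1-w_i)\big)+\begin{cases}3(1-\varphi_i)w_i,&\text{in (F2)},\\0,&\text{in (F3)}.\end{cases}$$
On the path, player $3$ accuses $2$ if $\varphi_2=1$, accuses $1$ if $\varphi_2=0$ and $\varphi_1=1$, and has $t_3>8$ otherwise.

We claim that $\varphi_1=\varphi_2=0$. If not, the accused player $i$ has $\varphi_i=1$. She could secure $0$ by choosing $\varphi_i=0$, so we must have $w_i>0$. This is possible only in (F2), with $1$ and $2$ adjacent and $d_1=d_2=1$. But then $g^1=g^2=2$, and a player who stops no earlier than the other obtains $3$ by never stopping. The claim follows. Hence on the path $g^1=g^2=0$, and nobody outside $S\cup\{1\}$ stops by time $7$.

Consider one deviation for each $i=1,2$. In (F2), player $i$ stops at time $2$. In (F3), player $1$ never stops, while player $2$ stops at the equilibrium time $t_1$. Each deviation makes $\varphi_i=1$. As long as nobody reacts, the two deviations give player $3$ the same signal path. Let $\beta$ be the time at which she stops when facing this path.

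If a player in $W_i$ stops by time $7$, then $g^i=2$. Otherwise only player $3$ can be the first to react by time $7$, and so $t_3\wedge7=\beta\wedge7$. In either case $g^i\geq2-3\alpha_i(\beta)$, and these two bounds add up to at least $1$.

The only distance penalty in these deviations is that of player $2$ in (F3). It equals the equilibrium penalty of player $1$, which is at most $\frac14$ because she can secure $0$. The two gains thus add up to at least $\frac34$, so one of them exceeds $\frac14$.
\end{proof}

We turn to randomized strategies, and reuse the letters $w_i$ and $\alpha_i$. Put
$$e_m:=1_{\{t_m<\infty\}},\qquad w_i:=\max_{m\in W_i}e_m.$$
In both remaining games, a player $m\in R$ has payoff $-e_m$. The $q$-th player of $S$ has payoff $-(1\wedge3N|t-q/N|)$, where $t$ is her own stopping time. Let $G_0$ be the event that no player in $R$ stops and each player in $S$ stops less than $1/(3N)$ away from her target. These players can secure $0$, so in any $\eps$-Nash equilibrium
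$$\PP(G_0^c)\leq N\eps.$$
On $G_0$ the players in $S$ stop one at a time, in a known order, before time $1$. Below, $t_1,t_2,t_3$ refer to the equilibrium play unless stated otherwise, and $M>2$ is a constant that will tend to infinity.

\begin{proposition}\label{p4}
If \textup{(F1)} holds, then some deterministic Lipschitz game has no randomized $\eps$-Nash equilibrium for $\eps<1/(4N+4)$.
\end{proposition}

\begin{proof}
Let $g(t_1,t_3)$ equal $1\wedge(t_3-t_1)^+$ if both times are finite, $1$ if both are infinite, and $0$ otherwise. Define
$$U^3:=g,\qquad U^1:=-g\,(1-w_1)-\lambda_1(t_1),$$
and consider an $\eps$-Nash equilibrium. Let $s$ be the time at which player $1$ stops if player $3$ never does. Player $3$ obtains $\PP(s=\infty)$ by never stopping, and at least $\PP(s\leq M-1)$ by stopping at $M$. Hence $\E[g]\geq\frac12-\eps$, and
$$\E[U^1]\leq-\tfrac12+(N+1)\eps-\PP(t_1\leq1).$$

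Let player $1$ stop at $M$ whatever she sees, and consider the event $G_0\cap\{t_1>1\}$. If a player in $W_1$ stops, then player $1$ gets $0$. Otherwise, as in Case 1 above, all other players behave as before, and she gets $0$ unless $M<t_3<\infty$. Her expected payoff is thus at least
$$-N\eps-\PP(t_1\leq1)-\PP(M<t_3<\infty).$$
Letting $M\to\infty$ gives $\frac12-(2N+1)\eps\leq\eps$.
\end{proof}

\begin{proposition}\label{p5}
Suppose that \textup{(F2)} holds, and that every single stop changes the signal of every neighbor of the player who stops. Then there are $\eps>0$ and a deterministic Lipschitz game that has no randomized $\eps$-Nash equilibrium.
\end{proposition}

\begin{proof}
Let $a:=f_3(S\cup\{1\})=f_3(S\cup\{2\})$. By assumption, $a$ differs from $f_3(S)$ and from $f_3(S\cup\{1,2\})$. Let $\alpha_1(t):=\sin^2t$ and $\alpha_2(t):=\cos^2t$ for $t<\infty$, and $\alpha_i(\infty):=0$. Again $\alpha_i$ stands for $\alpha_i(t_3)$. Take $\gamma\in(0,\frac14]$, $c:=\gamma^{-4}$ and $\eps:=\gamma^5$. Define
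\begin{align*}
U^i&:=e_i\big(2-3\alpha_i(1-w_i)\big)+c(1-e_i)(e_3\vee w_i)-c\lambda_1(t_i),\quad i=1,2,\\
U^3&:=e_1\alpha_1+4\gamma e_2\alpha_2-\gamma e_3-c\lambda_1(t_3).
\end{align*}
Suppose that an $\eps$-Nash equilibrium exists, and let $p_m:=\PP(t_m<\infty)$. We show that player $3$ can nearly always guess who has stopped, so that players $1$ and $2$ rarely stop. One of them then gains from a very late stop, which player $3$ cannot attribute. Constants in $O(\cdot)$ depend only on $N$, and $\{i,j\}=\{1,2\}$ throughout.

\textbf{Part 1}. We use the deviations to never stopping.

Let $H_i$ be the event that $t_i<\infty$ and that, in the play where $i$ never stops, one of her neighbors outside $S$ stops. This deviation changes nothing on $\{t_i=\infty\}$, and pays $c1_{H_i}$ on $\{t_i<\infty\}$. Player $3$ gets $0$ by never stopping. Therefore
\begin{align}
c\,\PP(H_i)+c\,\PP(t_i\leq1)&\leq\E\left[e_i\big(2-3\alpha_i(1-w_i)\big)\right]+\eps,\label{e4}\\
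\gamma p_3+c\,\PP(t_3\leq1)&\leq p_1+4\gamma p_2+\eps.\label{e5}
\end{align}
Let $G:=(G_0\cap\{t_1,t_2,t_3>1\})\setminus(H_1\cup H_2)$. Adding these inequalities gives
\begin{equation}\label{e6}
c\,\PP(G^c)\leq3(p_1+p_2)+(N+3)\gamma.
\end{equation}
In particular $\PP(G^c)=O(\gamma^4)$.

On $G\cap\{t_i<\infty\}$, player $i$ stops strictly before all her neighbors outside $S$, since otherwise $H_i$ would occur. So $t_i<t_3$ there. Also $w_i=0$ there, since two adjacent players cannot each stop before the other. Now \eqref{e4} yields
\begin{equation}\label{e7}
p_i\leq3\,\E[e_i(1-\alpha_i)]+O(\gamma^4).
\end{equation}

\textbf{Part 2}. We construct a guess for player $3$.

Let $B_i$ be the event that both $i$ and $3$ stop in the play where $j$ never stops and all others keep their strategies. This event does not depend on $z_j$. So $B_1$ and $B_2$ are conditionally independent given $\cH:=\sigma(z_m:\ m\neq1,2)$.

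On $B_1\cap B_2$, at least one of $t_1,t_2$ is finite, since otherwise both modified plays would be the equilibrium play. If $t_i<\infty$, then $B_j$ implies $H_i$. Thus $\PP(B_1\cap B_2)=O(\gamma^4)$, and by Jensen's inequality
\begin{equation}\label{e8}
\E\left[\PP(B_1|\cH)\wedge\PP(B_2|\cH)\right]\leq\PP(B_1\cap B_2)^{1/2}=O(\gamma^2).
\end{equation}

Player $3$ does not know $\cH$, so we pass to variables that she does know. Let $\xi$ be the vector of times at which the players in $S$ stop when nobody outside $S$ ever stops. It is $\cH$-measurable. Consider the \emph{reduced play}, in which the players in $S$ stop at $\xi$, those in $R$ never stop, and $1,2,3$ keep their strategies. It is a function of $(\xi,z_1,z_2,z_3)$, and it equals the equilibrium play on $G$.

Let $Q_i$ be the event that in the reduced play $i$ and $3$ stop and $j$ does not. Then $q_i:=\PP(Q_i|\cH)$ is a Borel function of $(\xi,z_3)$. Let $\iota:=1$ if $q_1\geq q_2$, and $\iota:=2$ otherwise. Since $Q_i\cap G\subset B_i$, we get from \eqref{e8} that
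\begin{equation}\label{e9}
\sum_{i=1,2}\PP(Q_i\cap\{\iota\neq i\})=\E[q_1\wedge q_2]=O(\gamma^2).
\end{equation}
On $G$, each stop in $S$ changes the signal of player $3$, and she knows the order of these stops. So she can read $\xi$ from her record and compute $\iota$. For records that are impossible on $G$, her guess is arbitrary.

\textbf{Part 3}. We show that $p_1+p_2=O(\gamma)$ and $p_3\leq\frac34+O(\gamma)$.

Player $3$ may follow her strategy before $\theta:=t_3\wedge M$, and then \emph{switch} to a stop at a time after $\theta\vee2$ with any chosen value of $\alpha_1$. A switch does not undo the stops made by time $\theta$, and further stops can only raise $U^3$. It never costs her more than $2$. On $G$, for all large $M$, each finite time among $t_1,t_2$ is less than $\theta$, and $\theta=t_3$ if $t_3<\infty$. We compute the gains for such $M$ and let $M\to\infty$, using Fatou's lemma.

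First let her always switch, with $\alpha_1=1$. On $G$ she gains at least $e_1(1-\alpha_1)-\gamma(1-e_3)-4\gamma e_2$. Together with \eqref{e7}, this gives
\begin{equation}\label{e10}
p_1\leq3\gamma(1-p_3)+12\gamma p_2+O(\gamma^4).
\end{equation}

Next let her switch only if her signal just before $\theta$ is $a$. She then chooses $\alpha_\iota=1$ if $t_3\leq M$, and $\alpha_1=\alpha_2=\frac12$ otherwise. On $G$ she switches exactly when one of the players $1,2$ stops and the other does not. Let $i$ be the one who stops. If $t_3=\infty$, she gains at least $\gamma$. If $t_3<\infty$ and $\iota=i$, she gains at least $\gamma(1-\alpha_i)$. The remaining case has probability $O(\gamma^2)$ by \eqref{e9}. Hence
$$\gamma\,\E[e_2(1-e_1)(1-\alpha_2)]=O(\gamma^2).$$
By \eqref{e7} we get $p_2\leq3p_1+O(\gamma)$, and so $p_1+p_2=O(\gamma)$ by \eqref{e10}.

Now \eqref{e5} and \eqref{e10} give $p_3\leq3(1-p_3)+O(\gamma)$, which is the bound on $p_3$. With $Z:=G\cap\{t_1=t_2=t_3=\infty\}$, these bounds and \eqref{e6} imply
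\begin{equation}\label{e11}
\PP(Z)\geq\tfrac14-O(\gamma),\qquad c\,\PP(G^c)=O(\gamma).
\end{equation}

\textbf{Part 4}. We find a profitable late stop.

Let player $i$ keep her strategy, except that she stops at $M$ if she is still active and her signal has not changed during $(1,M)$. This costs her at most $c+1$. So by \eqref{e11} her expected loss on $G^c$ is $O(\gamma)$.

Consider $G\setminus Z$. If $t_i<\infty$, the new rule is not triggered for large $M$. The same is true if one of her neighbors outside $S$ stops. Indeed, $j$ and $3$ do not stop simultaneously on $G$, so her signal changes after time $1$. In the remaining case $t_j<\infty$, her equilibrium payoff is $0$, and she loses at most $1$. Thus her expected loss on $G\setminus Z$ is at most $p_j+o(1)$ as $M\to\infty$.

On $Z$ her equilibrium payoff is $0$, and after time $1$ every active player has the plan $\infty$. She now stops alone at $M$. Let $\beta$ be the plan of player $3$ once $(M,a)$ is added to her record. It is the same for $i=1$ and $i=2$. If a player in $W_i$ ever stops, then $i$ gets $2$. Otherwise player $3$ stops at $\beta$, because the players outside $\Gamma_i$ keep the plan $\infty$ until then. In either case $i$ gets at least $2-3\alpha_i(\beta)$, and these two bounds add up to at least $1$.

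Adding the equilibrium conditions of players $1$ and $2$ and letting $M\to\infty$, we obtain
$$2\gamma^5\geq\PP(Z)-O(\gamma)\geq\tfrac14-O(\gamma).$$
This is false when $\gamma$ is small enough in terms of $N$.
\end{proof}

Proposition~\ref{p3} completes the proof of Theorem~\ref{t1}(i). If the structure is not identifying, then either (F1) holds for some choice of the players and of $S$, or the hypotheses of Proposition~\ref{p5} hold. So Propositions~\ref{p4} and~\ref{p5} complete the proof of Theorem~\ref{t1}(ii).

\end{document}
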